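\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\step}{\textsc{CutAndStep}}
\newcommand{\swap}{\textsc{CutAndSwap}}
\DeclareMathOperator{\Reg}{Regret}

\begin{document}

\title{Private Online Submodular Minimization by Adjacent Swaps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cardoso and Cummings (2018) studied $\eps$-differentially private algorithms for minimizing a stream of $T$ submodular functions on $n$ elements. Their main theorem is that expected regret $\tilde O(n^{3/2}T^{3/4}/\eps)$ is achievable with bandit feedback. We give a short, self-contained proof, and improve the bound to $O(nT^{2/3}/\eps)$ for $\eps\le1$.

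The algorithm keeps the elements in a row padded with blanks. In each round it cuts the row at random and plays the elements to the left of the cut. It then swaps the two entries beside the cut, with a probability that is an affine function of the observed cost. There is no gradient estimator, exploration mixture or additive noise to analyze. Privacy follows from the bias of one coin, and the regret bound from expanding a square.

The same lemmas give regret $O(n\sqrt T/\eps)$ with full information, which implies their theorem for that setting as well.
\end{abstract}

\section{Introduction}

An online learner that adapts to its past users may reveal something about them through its later decisions. Cardoso and Cummings \cite{CC18} asked how much it costs to prevent this when the decisions are sets and the costs are submodular. This paper gives an elementary proof of their answer.

A function $f:2^{[n]}\to[-M,M]$ is \emph{submodular} if
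\[
f(B\cup\{i\})-f(B)\le f(A\cup\{i\})-f(A)
\qquad\text{whenever } A\subseteq B \text{ and } i\notin B.
\]
\emph{Online submodular minimization} is played for $T$ rounds against submodular functions $f_1,\dots,f_T$, with $n$, $T$ and $M>0$ known. In round $t$ the learner commits to $S_t\subseteq[n]$ and pays $f_t(S_t)$. With \emph{full information} it is then shown $f_t$. With \emph{bandit feedback} it is shown only the amount it paid. Its performance is measured by
\[
\Reg(T)=\max_{A\subseteq[n]}\ \sum_{t=1}^T\bigl(f_t(S_t)-f_t(A)\bigr).
\]
We take the sequence to be fixed in advance. Appendix \ref{app.adaptive} shows that an adaptive adversary at most doubles our bounds.

Each $f_t$ is one person's data, and the whole sequence of decisions is public.

\begin{definition}[Differential privacy \cite{DMNS06}]
An algorithm is \emph{$\eps$-differentially private} if, for any two input sequences $F,F'$ that differ in at most one function and any set $\mathcal S$ of output sequences,
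\[
\Pr\nolimits_F[(S_1,\dots,S_T)\in\mathcal S]\le e^{\eps}\,\Pr\nolimits_{F'}[(S_1,\dots,S_T)\in\mathcal S].
\]
\end{definition}

\paragraph{Motivating Example.}
In the application proposed in \cite{CC18}, a shop shows each customer a bundle of complementary products and sees the response to that bundle alone. The bundles shown later should not expose this response. A shop running our bandit algorithm would store only a list of its products, with gaps, and would use each response only to bias one coin flip.

\subsection{Our Results and Techniques}

With full information, the regret bound of \cite{CC18} is $\tilde O(Mn^{3/2}\sqrt T/\eps)$. We prove the following.

\begin{theorem}[Summary of Section \ref{s.full}]
For every $\eps>0$, there is an $\eps$-differentially private algorithm with full information such that
\[ \E[\Reg(T)]\le 3\,(1+4/\eps)\,Mn\sqrt T. \]
\end{theorem}

The main result of \cite{CC18} (Theorems 8 and 9 there) is the bound $\tilde O(Mn^{3/2}T^{3/4}/\eps)$ for bandit feedback. We prove it in a stronger form.

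\begin{theorem}[Summary of Section \ref{s.bandit}]\label{thm.main}
For every $\eps>0$, there is an $\eps$-differentially private algorithm with bandit feedback such that
\[ \E[\Reg(T)]\le 6\,(1+2/\eps)\,MnT^{2/3}. \]
\end{theorem}

For $\eps\le1$ these bounds imply those of \cite{CC18}, with no logarithmic factors.\footnote{A bound proportional to $1/\eps$ must be read with $\eps$ restricted, since regret does not vanish as $\eps\to\infty$. The bandit proof in \cite{CC18} itself carries the term $2MnT^{3/4}$, which does not depend on $\eps$. Theorem \ref{thm.main} gives $O(Mn^{3/2}T^{3/4}/\eps)$ for all $\eps\le\sqrt n\,T^{1/12}$, and $O(MnT^{2/3})$ for larger $\eps$.} They also imply the sharper rates $\tilde O(n\sqrt T/\eps)$ and $\tilde O(n^{3/2}T^{2/3}/\eps)$ stated in the conference version \cite{CC19}. Both algorithms run in polynomial time.

The bandit algorithm rests on one observation. Put the elements in distinct cells of a row and cut the row at a uniformly random place. Play the set $S$ to the left of the cut, and swap the two cells beside the cut with probability $p(S)$. Let $P$ be the set of elements to the left of an element $i$. The cut just after $i$ plays $P\cup\{i\}$ and can move $i$ right. The cut just before $i$ plays $P$ and can move $i$ left. These two cuts are equally likely, so the drift of $i$ is proportional to
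\[ p(P\cup\{i\})-p(P). \]
If $p$ is an increasing affine function of $f_t$, every element therefore drifts away from the front of the row in proportion to its marginal cost. This is all that a regret bound needs (Lemma \ref{lem.drift}). If $p$ also stays close to $1/2$, the swaps are private.

\subsection{Related Work}

The proof in \cite{CC18} combines the non-private method of Hazan and Kale \cite{HK12} with the private convex optimization method of Smith and Thakurta \cite{ST13}. It regularizes the Lov\'asz extension, estimates its subgradients by importance weighting, and sums the estimates in a noisy binary tree. It then compares private with non-private iterates through two families of quadratic surrogates.

The shortest route we can assemble from the literature avoids the tree. One adds Laplace noise to each observed cost and passes the result to the algorithm of \cite{HK12}. Perturbing bandit feedback in this way goes back to \cite{TD17,AS17}, and Zheng et al.\ \cite{ZCHLW20} turned it into a general reduction. That route still contains the whole bandit analysis of \cite{HK12}. The table shows what becomes of each of its steps here.

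\begin{center}
\small
\begin{tabular}{ll}
\hline
Hazan--Kale with noisy costs & This paper\\
\hline
Greedy (subgradient) inequality & Kept (Lemma \ref{lem.greedy})\\
Squared-distance analysis of projected descent & Kept, for steps of $\pm1$ (Lemma \ref{lem.drift})\\
Mix in exploration and bound the resulting bias & Not needed\\
Build an importance-weighted estimator & Not needed\\
Prove that the estimator is unbiased & Two cuts are equally likely\\
Bound its second moment, noise included & An element touches at most two cuts\\
Laplace mechanism & One biased coin\\
Tune a step size and an exploration rate & Choose the length of the row\\
\hline
\end{tabular}
\end{center}

Several ingredients are classical. Lemma \ref{lem.greedy} is Edmonds' greedy inequality \cite{Edm70}, which underlies the convexity of the Lov\'asz extension \cite{Lov83}. The potential in Lemma \ref{lem.drift} is that of online gradient descent \cite{Zin03}. Playing a random level set and the non-private rate $O(MnT^{2/3})$ are from \cite{HK12}, whose estimator also uses the fact that one function value enters two consecutive marginal costs with opposite signs. The coin is randomized response \cite{War65}, in its form for bounded numbers \cite{DJW13}. Adjacent swaps are familiar from self-organizing lists \cite{Riv76} and biased shuffling \cite{HW17}. What we have not seen elsewhere is the swap rule itself, in which a single uniform cut of a padded row does the rounding, the exploration and the gradient estimation.

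Our aim is a simple proof, and we do not claim optimal rates. Much heavier methods from bandit convex optimization reach $\tilde O(\mathrm{poly}(n)\sqrt T)$ regret without privacy (see \cite[Chapter 13]{Lat24}), and \cite{ZCHLW20} remark that their reduction applies to such methods. For multi-armed bandits, batching improves the dependence on $\eps$ \cite{ART25}. Other non-private work on bandit submodular minimization gives gap-dependent bounds \cite{Ito22} and dynamic regret bounds \cite{FBS26}.

\section{Preliminaries}\label{s.prelim}

This section proves the three facts that both settings use. No outside result is needed.

\subsection{Submodular Functions}

Fix an integer $N\ge1$ and a row of cells numbered $0,\dots,N$ from left to right. A \emph{placement} $x\in\{0,\dots,N\}^n$ puts element $i$ in cell $x(i)$. For $k\in[N]$, \emph{cut $k$} lies between cells $k-1$ and $k$, and the set to its left is
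\[ L_k(x)=\{i: x(i)<k\}. \]
Order the elements by cell, breaking ties by label, and let $P_i$ be the set of elements before $i$. The \emph{marginal vector} $g\in\mathbb R^n$ of $f$ at $x$ is
\[ g(i)=f(P_i\cup\{i\})-f(P_i). \]
Write $g(A)=\sum_{i\in A}g(i)$. Let $u_A$ be the placement that puts the elements of $A$ in cell $0$ and all others in cell $N$.

\begin{lemma}[Greedy inequality \cite{Edm70}]\label{lem.greedy}
Let $g$ be the marginal vector of a submodular $f$ at $x$, and let $A\subseteq[n]$. Then $g(A)\le f(A)-f(\emptyset)$, with equality if $A$ is an initial segment of the order. Consequently,
\begin{equation}\label{eq.greedy}
\sum_{k=1}^N\bigl(f(L_k(x))-f(A)\bigr)\le g^\top(u_A-x).
\end{equation}
\end{lemma}

\begin{proof}
Submodularity gives $g(i)\le f((P_i\cap A)\cup\{i\})-f(P_i\cap A)$. Summed over $i\in A$ in order, the right side telescopes to $f(A)-f(\emptyset)$. If $A$ is an initial segment, then $P_i\cap A=P_i$ for all $i\in A$, and equality holds.

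Each $L_k(x)$ is an initial segment, so $f(L_k(x))-f(A)\le g(L_k(x))-g(A)$. Sum over $k$. The coefficient of $g(i)$ on the right is $(N-x(i))-N\cdot\one[i\in A]=u_A(i)-x(i)$.
\end{proof}

\subsection{From Drift to Regret}

Both algorithms keep a placement $x_t$ and play $S_t=L_{k_t}(x_t)$ for a fresh uniform cut $k_t\in[N]$. Let $g_t$ be the marginal vector of $f_t$ at $x_t$, and let $\E_t$ denote expectation given the first $t-1$ rounds.

\begin{lemma}\label{lem.drift}
Let $\lambda,\sigma>0$. Suppose that for every round $t$, every history of the earlier rounds and every element $i$, there are $r,\ell\ge0$ with
\[ r-\ell=\lambda\, g_t(i),\qquad r+\ell\le\sigma, \]
such that, given that history, $i$ moves one cell right with probability $r\cdot\one[x_t(i)<N]$, moves one cell left with probability $\ell\cdot\one[x_t(i)>0]$, and otherwise stays. Then
\[ \E[\Reg(T)]\le\frac{n\,(N^2+\sigma T)}{2\lambda N}. \]
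\end{lemma}

\begin{proof}
Fix $A\subseteq[n]$ and let $\Phi_t=\|x_t-u_A\|_2^2$. Consider one coordinate $z=x_t(i)-u_A(i)$. A move right changes $z^2$ by $1+2z$, and a move left changes it by $1-2z$. In cell $N$ we have $z\ge0$ and in cell $0$ we have $z\le0$, so a move blocked by an end of the row would have increased $z^2$. The expected change in $z^2$ is therefore at most
\[ r(1+2z)+\ell(1-2z)\le\sigma+2\lambda\, g_t(i)\,z. \]
Summing over $i$ and applying \eqref{eq.greedy},
\begin{equation}\label{eq.drift}
\E_t[\Phi_{t+1}]-\Phi_t\le n\sigma-2\lambda\, g_t^\top(u_A-x_t)
\le n\sigma-2\lambda N\bigl(\E_t[f_t(S_t)]-f_t(A)\bigr).
\end{equation}
Let $A$ minimize $\sum_t f_t$, take expectations, and sum over $t$. The left side telescopes to $\E[\Phi_{T+1}-\Phi_1]\ge-nN^2$, and rearranging gives the claim.
\end{proof}

The proof uses only linearity of expectation, so the moves of different elements may be correlated with each other and with $S_t$.

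\subsection{Tools from Differential Privacy}

We need only the standard fact that privatizing each round separately protects the whole run.

\begin{lemma}\label{lem.priv}
Suppose an algorithm's output is determined by discrete random choices $y_1,\dots,y_T$, and the law of $y_t$ given $y_1,\dots,y_{t-1}$ depends on the input only through $f_t$. If changing $f_t$ multiplies each of these conditional probabilities by at most $e^\eps$, then the algorithm is $\eps$-differentially private.
\end{lemma}

\begin{proof}
The probability of a sequence $(y_1,\dots,y_T)$ is a product of $T$ conditional probabilities, and changing one function affects only one factor. Sum over the sequences whose output lies in $\mathcal S$.
\end{proof}

\section{Full Information Setting}\label{s.full}

When $f_t$ is revealed, the learner can compute $g_t$ and give each element the required drift directly. Algorithm \ref{alg.full} is the subgradient method of \cite{HK12} with randomized response in each coordinate. The bandit proof does not depend on this section.

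\begin{algorithm}[ht]
\caption{\step$(n,T,M,\eps)$}\label{alg.full}
\begin{algorithmic}
\State Set $N=\lceil\sqrt T\rceil$, $c=\eps/(4+\eps)$ and $x_1=(0,\dots,0)$
\For{$t=1,\dots,T$}
\State Draw $k_t\in[N]$ uniformly, play $S_t=L_{k_t}(x_t)$, and observe $f_t$
\State Draw independent signs $b_t(i)\in\{-1,+1\}$ with means $c\,g_t(i)/(2M)$, for $i\in[n]$
\State Set $x_{t+1}=x_t+b_t$, with each coordinate clipped to $[0,N]$
\EndFor
\end{algorithmic}
\end{algorithm}

Since $|g_t(i)|\le2M$, each sign takes each value with probability at least $(1-c)/2$.

\begin{theorem}[Privacy guarantee]
\step\ is $\eps$-differentially private.
\end{theorem}

\begin{proof}
We first recover the bound $\|g\|_1\le4M$ of \cite{JB11} for the marginal vector of a submodular $f$.\footnote{To keep privacy on bounded inputs that are not submodular, replace $g_t$ by $0$ whenever $\|g_t\|_1>4M$.} With $A=\{i:g(i)>0\}$, Lemma \ref{lem.greedy} gives
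\[ \|g\|_1=2g(A)-g([n])\le 2f(A)-f(\emptyset)-f([n])\le4M. \]
Now let $y_t=(k_t,b_t)$ and fix the earlier choices, which determine $x_t$. Let $g,g'$ be the marginal vectors at $x_t$ of two candidates for $f_t$. The two probabilities of a given value of $b_t(i)$ differ by $c\,|g(i)-g'(i)|/(4M)$. Since $c/(1-c)=\eps/4$, the two probabilities of a given value of $y_t$ have ratio at most
\[
\prod_{i=1}^n\Bigl(1+\frac{\eps\,|g(i)-g'(i)|}{8M}\Bigr)\le\exp\Bigl(\frac{\eps\,\|g-g'\|_1}{8M}\Bigr)\le e^\eps.
\]
Apply Lemma \ref{lem.priv}.
\end{proof}

\begin{theorem}[Regret guarantee]\label{thm.fullregret}
For all submodular $f_1,\dots,f_T:2^{[n]}\to[-M,M]$, \step\ satisfies $\E[\Reg(T)]\le3(1+4/\eps)Mn\sqrt T$.
\end{theorem}

\begin{proof}
Take $r$ and $\ell$ to be the conditional probabilities that $b_t(i)$ is $+1$ and $-1$. Lemma \ref{lem.drift} applies with $\lambda=c/(2M)$ and $\sigma=1$. It gives the bound $(Mn/c)(N+T/N)\le3Mn\sqrt T/c$, and $1/c=1+4/\eps$.
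\end{proof}

\section{Bandit Setting}\label{s.bandit}

With bandit feedback the learner cannot compute $g_t$. Algorithm \ref{alg.bandit} keeps the elements in distinct cells, and the required drift then arises from the swaps. Either of the two swapped cells may be empty.

\begin{algorithm}[ht]
\caption{\swap$(n,T,M,\eps)$}\label{alg.bandit}
\begin{algorithmic}
\State Set $N=\max\{n,\lceil T^{1/3}\rceil\}$ and $c=\eps/(2+\eps)$
\State Put each element $i$ in cell $i$ of the row $0,\dots,N$
\For{$t=1,\dots,T$}
\State Draw $k_t\in[N]$ uniformly, play the set $S_t$ to the left of cut $k_t$, and observe $f_t(S_t)$
\State With probability $\frac12+\frac{c}{2M}f_t(S_t)$, swap the contents of cells $k_t-1$ and $k_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Privacy guarantee]\label{thm.banditpriv}
\swap\ is $\eps$-differentially private on all sequences of functions with values in $[-M,M]$.
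\end{theorem}

\begin{proof}
Let $y_t$ consist of $k_t$ and the coin that decides the swap. The cut is uniform whatever the input. Given the cut and the earlier choices, $S_t$ is fixed, so the coin depends on the input only through $f_t$. Each side of the coin has probability between $(1-c)/2$ and $(1+c)/2$. Since $(1+c)/(1-c)=1+\eps\le e^\eps$, Lemma \ref{lem.priv} applies.
\end{proof}

\begin{theorem}[Regret guarantee]\label{thm.banditregret}
For all submodular $f_1,\dots,f_T:2^{[n]}\to[-M,M]$, \swap\ satisfies $\E[\Reg(T)]\le6(1+2/\eps)MnT^{2/3}$.
\end{theorem}

\subsection{Regret Analysis of \swap}

It remains to read off the probabilities with which an element moves.

\begin{proof}[Proof of Theorem \ref{thm.banditregret}]
Write $p_t(S)=\frac12+\frac{c}{2M}f_t(S)\in[0,1]$. Condition on the first $t-1$ rounds, and let element $i$ be in cell $j$. No other element shares this cell, so $P_i$ is the set of elements in cells $0,\dots,j-1$. Only two cuts can move $i$.
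\begin{itemize}
\item Cut $j+1$ exists if $j<N$. It plays $P_i\cup\{i\}$, and a swap moves $i$ right.
\item Cut $j$ exists if $j>0$. It plays $P_i$, and a swap moves $i$ left.
\end{itemize}
Each cut has probability $1/N$. So $i$ moves as in Lemma \ref{lem.drift}, with
\[
r=\frac{p_t(P_i\cup\{i\})}{N},\qquad \ell=\frac{p_t(P_i)}{N},\qquad
r-\ell=\frac{c}{2MN}\,g_t(i),\qquad r+\ell\le\frac2N.
\]
Taking $\lambda=c/(2MN)$ and $\sigma=2/N$ there, and using $1/c=1+2/\eps$, we obtain
\[
\E[\Reg(T)]\le\Bigl(1+\frac2\eps\Bigr)Mn\Bigl(N^2+\frac{2T}{N}\Bigr).
\]
If $n\le T^{1/3}$, then $T^{1/3}\le N\le2T^{1/3}$, and the last factor is at most $6T^{2/3}$. If $n>T^{1/3}$, then every algorithm has regret at most $2MT\le2MnT^{2/3}$.
\end{proof}

Theorems \ref{thm.banditpriv} and \ref{thm.banditregret} together prove Theorem \ref{thm.main}.

\appendix

\section{Adaptive Adversaries}\label{app.adaptive}

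The theorems of \cite{CC18} are stated for a given sequence of functions, but one of their lemmas allows $f_t$ to depend on earlier rounds. We cover that case too, using a martingale second-moment bound as they do. The best set in hindsight is now random. Let $\E_t$ condition on $f_t$ as well as on the first $t-1$ rounds.

\begin{lemma}
If each $f_t$ may depend on the first $t-1$ rounds, then Lemma \ref{lem.drift} holds with its bound doubled. Hence so do Theorems \ref{thm.fullregret} and \ref{thm.banditregret}.
\end{lemma}

\begin{proof}
Inequality \eqref{eq.drift} holds for every history and every set $A$. Define
\[
V=\sum_{t=1}^T\bigl(\|x_{t+1}\|_2^2-\E_t\|x_{t+1}\|_2^2\bigr),\qquad
W=\sum_{t=1}^T\bigl(x_{t+1}-\E_t[x_{t+1}]\bigr).
\]
Neither depends on $A$, and $\sum_t(\Phi_{t+1}-\E_t[\Phi_{t+1}])=V-2u_A^\top W$. Summing \eqref{eq.drift} over $t$ therefore gives, for all $A$ at once,
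\begin{align*}
2\lambda N\sum_{t=1}^T\bigl(\E_t[f_t(S_t)]-f_t(A)\bigr)
&\le n\sigma T+\Phi_1-\Phi_{T+1}+V-2u_A^\top W\\
&\le n(N^2+\sigma T)+V+2N\|W\|_1.
\end{align*}
Maximize over $A$ and take expectations. The left side becomes $2\lambda N\,\E[\Reg(T)]$, and $\E[V]=0$. Each $W(i)$ is a sum of $T$ martingale differences. Each difference has variance at most $\sigma$, because $i$ moves by at most one cell and does so with probability at most $\sigma$. Thus $\E|W(i)|\le\sqrt{\sigma T}$, and
\[ 2N\,\E\|W\|_1\le2nN\sqrt{\sigma T}\le n(N^2+\sigma T). \qedhere \]
\end{proof}

Privacy extends as well. Regard the input as a sequence of rules, where rule $t$ selects $f_t$ from $S_1,\dots,S_{t-1}$. Changing one rule still affects only one factor in the proof of Lemma \ref{lem.priv}.

\end{document}
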